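\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ang}[1]{\langle #1\rangle}

\begin{document}

\title{Revisions of the Deterministic Plan in Mixed Control of Linear Stochastic Systems with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear stochastic system with a quadratic cost is driven by a deterministic controller and a random controller. Hu and Tang solved the infinite-horizon problem when the random controller can stabilize the system alone. We drop this hypothesis, let the deterministic controller revise its plan at stopping times, and ask how many revisions a finite cost requires. Suppose that the random controller and the control-dependent noise act only within the subspace which the random controller stabilizes. Suppose also that, modulo this subspace, the state-dependent noise is nonsingular and has no $1:2$ resonance. Then the least number of revisions is the length of a shortest chain of directly actuated invariant subspaces on whose quotients the noise is scalar. In dimension $n$, each of the values $0,1,\dots,n$ occurs, and for $n\ge2$ so does infinity, even under full actuation. Examples show that neither the restriction on the random controller nor the absence of resonance can be omitted. For an open class of systems with control-dependent noise in dimension at least three, no bounded number of revisions enlarges the set of stabilizable states.
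\end{abstract}

\section{Introduction and formulation of the problem}

Let $W=(W^1,\dots,W^d)$ be a Brownian motion and $(\cF_t)$ its augmented filtration. The range of a matrix $M$ is written $\im M$, and $\kappa$ stands for a positive constant that may change between lines. The state equation is
\begin{equation}\label{sys}
dX=(AX+B^1u^1+B^2u^2)\,dt+\sum_{j=1}^d(C^jX+D^{1j}u^1+D^{2j}u^2)\,dW^j,\quad X_0=x\in\R^n,
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(u)=\frac12\,\E\int_0^\infty\big[\ang{QX,X}+\ang{R^1u^1,u^1}+\ang{R^2u^2,u^2}\big]\,dt.
\end{equation}
All coefficients are constant, and $Q,R^1,R^2$ are positive definite. The control $u^i$ is progressively measurable with values in $\R^{l_i}$, and $\E\int_0^\infty|u^i|^2dt<\infty$.

Without further constraints, this is the regulator problem of Wonham~\cite{Wo}; see Sun and Yong~\cite{SY} for the role of stabilizability. Hu and Tang~\cite{HT} require $u^1$ to be a deterministic function of time, and obtain the optimal pair from two Riccati equations. Their infinite-horizon theorem rests on \cite[Assumption 6.1]{HT}: a feedback $u^2=KX$ must stabilize \eqref{sys} in mean square with $u^1=0$. The mean-field problem of Huang, Li and Yong~\cite{HLY} has a similar hypothesis. See Li, Xu and Zhang~\cite{LXZ} and Shi and Wang~\cite{SW} for other problems with deterministic controllers.

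The reason for the hypothesis is that a plan fixed in advance cannot correct a fluctuation. We ask how far the hypothesis can be weakened if the plan may be replaced a bounded number of times. A \emph{plan} is an element of $L^2_{\rm loc}([0,\infty);\R^{l_1})$. We say that $u^1$ has \emph{at most $N$ revisions} if there are stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=\infty$ and $\cF_{\tau_i}$-measurable random plans $v^i$ such that
\[
u^1_t=v^i(t-\tau_i)\quad\text{for }\tau_i\le t<\tau_{i+1}.
\]
The problem of \cite{HT} is the case $N=0$. Let $\nu(x)$ be the least $N$ for which some such $u^1$, together with some $u^2$, makes $J$ finite. Put $\nu(x)=\infty$ if there is no such $N$.

For $K\in\R^{l_2\times n}$, let $\Phi^K$ be the fundamental matrix of \eqref{sys} under $u^1=0$, $u^2=KX$. In Sections 2--4 we replace the hypothesis of \cite{HT} by the following one.

\begin{assume}\label{A1}
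For some $K$, the subspace $S:=\{x:\E\int_0^\infty|\Phi^K_tx|^2dt<\infty\}$ contains the ranges of $B^2$ and of all $D^{1j}$ and $D^{2j}$.
\end{assume}

The hypothesis of \cite{HT} is the case $S=\R^n$. Assumption~\ref{A1} also holds for every system with state-dependent noise only and no random controller, however unstable it is.

Call a subspace \emph{invariant} if $A$ and every $C^j$ map it into itself. Lemma~\ref{reduce} shows that $S$ is invariant. A \emph{scalar step of weight $c\in\R^d$} is a pair $F\subsetneq G$ of invariant subspaces containing $S$ such that $(C^j-c_jI)G\subset F$ for all $j$. Let $\ell(x)$ be the least $N$ for which there is a chain of scalar steps
\begin{equation}\label{chain}
S=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_N,\qquad x\in F_N\subset S+\im B^1.
\end{equation}
Put $\ell(x)=\infty$ if there is no such chain. Otherwise $\ell(x)\le n-\dim S$. The lower bounds use two more conditions.

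\begin{assume}[Nonsingular noise]\label{A2}
If $F\supset S$ is invariant and $C^jz\in F$ for all $j$, then $z\in F$.
\end{assume}

\begin{assume}[No resonance]\label{A3}
No two scalar steps have weights $c$ and $2c$.
\end{assume}

Both hold if the map induced by $C^1$ on $\R^n/S$ is invertible and has no pair of real eigenvalues $\lambda$, $2\lambda$. Our main result, Theorem~\ref{main}, is that under Assumptions \ref{A1}--\ref{A3},
\[
\nu(x)=\ell(x)\qquad\text{for every }x\in\R^n.
\]
The lower bound covers all plans, with no continuity required, and all stopping rules. The result concerns finiteness of the cost; we do not compute an optimal plan.

Acting at stopping times is the principle of event-based control, for which see \AA str\"om and Bernhardsson~\cite{AB}. Rabi, Moustakides and Baras~\cite{RMB} impose a hard budget of such times in a finite-horizon estimation problem. Limited revision of a plan also appears in stochastic programming~\cite{BAG}. For multiplicative noise, Kostina, Peres, Ranade and Sellke~\cite{KPRS} stabilize a scalar system with finitely many bits at every time step. We know of no earlier determination of the total number of revisions needed for stabilization. Our proof borrows three classical ideas: perturbation of the Brownian path, from Bismut~\cite{Bi}; slicing of Wiener space into finite-dimensional fibres, from the stratification method~\cite{DLS}; and Lie's normal forms for vector fields on a curve~\cite{Ol}. What we need of them is proved below.

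Section 2 derives a necessary condition for a deterministic plan to reach the origin. Section 3 constructs the revised control and proves the main result, and Section 4 evaluates it in particular cases. Section 5 gives two examples in which an assumption fails and one revision suffices although $\ell(x)=\infty$. Section 6 treats control-dependent noise without Assumption~\ref{A1}.

\section{Necessary condition for reaching the origin}

\subsection{The reduced system}

\begin{lemma}\label{reduce}
Under Assumption~\ref{A1}, $S$ is invariant. The class of the state in $V:=\R^n/S$, again written $X$, solves
\begin{equation}\label{red}
dX=(AX+Bu^1)\,dt+\sum_jC^jX\,dW^j,
\end{equation}
where $A,B,C^j$ are the maps induced by $A,B^1,C^j$. For given $u^1$, some $u^2$ makes $J$ finite if and only if the solution of \eqref{red} satisfies $\E\int_0^\infty|X|^2dt<\infty$. When $u^1=0$, this happens only if the initial state is $0\in V$.
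\end{lemma}

\begin{proof}
Write $A_K=A+B^2K$ and $C_K^j=C^j+D^{2j}K$. If $x\in S$, the Markov property gives $\Phi^K_tx\in S$ a.s.\ for every $t$. The drift and diffusion coefficients of this process therefore lie in $S$, and letting $t\to0$ gives $A_Kx\in S$ and $C_K^jx\in S$. Since $B^2$ and $D^{2j}$ map into $S$, the subspace is invariant. Equation \eqref{red} and the ``only if'' part follow.

Conversely, suppose that the solution of \eqref{red} is square integrable, and take $u^2=KX$. The orthogonal projection $Y$ of the full state onto $S$ solves
\[
dY=(A_KY+f)\,dt+\sum_j(C^j_KY+g^j)\,dW^j.
\]
Here $f$ and $g^j$ are $S$-valued linear functions of $u^1$ and of the reduced state, so they are square integrable. On $S$, the form $\ang{Py,y}=\E\int_0^\infty|\Phi^K_ty|^2dt$ satisfies $PA_K+A_K^\top P+\sum_j(C^j_K)^\top PC^j_K=-I$. It\^o's formula and Young's inequality give
\[
\E\int_0^\infty|Y|^2dt\le\kappa|Y_0|^2+\kappa\,\E\int_0^\infty\Big(|f|^2+\sum_j|g^j|^2\Big)dt.
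\]
Hence $J<\infty$. If $u^1=0$, this says that $x\in S$.
\end{proof}

From now until the end of Section 3 we work with \eqref{red}, and $x$ denotes its initial state. Assumption~\ref{A2} becomes
\begin{equation}\label{ns}
F\subset V\text{ invariant and }C^jz\in F\text{ for all }j\quad\Longrightarrow\quad z\in F.
\end{equation}
Both the form \eqref{red} and the property \eqref{ns} pass to the quotient of $V$ by any invariant subspace.

\begin{lemma}\label{zero}
Under Assumptions \ref{A1} and \ref{A2}, if $x\ne0$, then every deterministic plan gives $\E\int_0^\infty|X|^2dt=\infty$.
\end{lemma}

\begin{proof}
Suppose the integral is finite, and fix $t$. For almost every value $y$ of $X_t$, the solution restarted from $y$ at time $t$, with the same plan, is square integrable. The difference of two such solutions is uncontrolled, so by Lemma~\ref{reduce} the two values coincide. Thus $X$ is deterministic and its martingale part vanishes. Hence $C^jx=0$ for all $j$, and $x=0$ by \eqref{ns}.
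\end{proof}

\subsection{Plans that reach the origin}

In this subsection \eqref{red} may be posed on any finite-dimensional space $V$ on which \eqref{ns} holds. Fix $x\ne0$ and a deterministic plan $v$, and let $\tau$ be the first zero of $X$. By \eqref{ns}, we may relabel the Brownian motions so that $y:=C^1x\ne0$.

Let $\Phi$ be the fundamental matrix of \eqref{red}; it is continuous and invertible. Set
\begin{equation}\label{defs}
m_t=\int_0^t\Phi_s^{-1}Bv(s)\,ds,\qquad Z_t=x+m_t,\qquad L^j_t=\Phi_t^{-1}C^j\Phi_t,
\end{equation}
so that $X_t=\Phi_tZ_t$. These formulas make sense with any continuous invertible path $\phi$, $\phi_0=I$, in place of $\Phi$. For a bounded Borel function $w:[0,\infty)\to\R^d$ with bounded support, solve the ordinary differential equations
\begin{equation}\label{ode}
\dot\Psi^w=\sum_jw_jL^j\Psi^w,\quad\Psi^w_0=I;\qquad
\dot Z^w=\sum_jw_jL^jZ^w+\dot m,\quad Z^w_0=x,
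\end{equation}
and put $\phi^w=\phi\Psi^w$. Differentiation shows that $(\phi^w)^{\tilde w}=\phi^{w+\tilde w}$, and that the state attached to the path $\phi^w$ is $\phi Z^w$.

The process $\Phi^w$ is the fundamental matrix driven by $W+\int_0^\cdot w\,ds$. By the Cameron--Martin theorem, its law is equivalent to that of $\Phi$. Fubini's theorem then gives the following principle.

\begin{quote}
(P) Fix $w^1,\dots,w^r$ and a Borel set $\mathcal A$ of paths. If, for every $\phi$, the set $\{h\in\R^r:\phi^{h_1w^1+\dots+h_rw^r}\in\mathcal A\}$ is Lebesgue null, then $\p(\Phi\in\mathcal A)=0$.
\end{quote}

\begin{lemma}\label{tangent}
Let $\gamma(h)=e^{hC^1}x$. Almost surely on $\{\tau<\infty\}$,
\begin{equation}\label{tan}
L^j_t\big(\gamma(h)+m_t\big)\in\R\gamma'(h)\qquad\text{for all }t\le\tau,\ h\in\R,\ 1\le j\le d.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the case $h=0$.} Fix $w^1,w^2$ and put
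\[
I^i_t(\phi)=\int_0^t\sum_jw^i_j(s)L^j_sZ_s\,ds,\qquad i=1,2.
\]
Let $\mathcal A$ consist of the paths for which, at some time $t$, we have $Z_t=0$ and $I^1_t,I^2_t$ are linearly independent. It is a countable union of closed sets.

Fix $\phi$, and abbreviate the superscript $h_1w^1+h_2w^2$ to $h$. Differentiating \eqref{ode} gives $\partial_{h_i}Z^h_t=\Psi^h_tI^i_t(\phi^h)$, which is continuous in $(t,h)$. So $\phi^h\in\mathcal A$ exactly when there is a $t$ with $Z^h_t=0$ and $\partial_hZ^h_t$ injective. Let $\vartheta(t)=t+\int_0^t|v|\,ds$. In a neighbourhood of such a point, any two zeros $(t,h)$ and $(\tilde t,\tilde h)$ of $Z$ satisfy
\[
|h-\tilde h|\le\kappa|Z^{\tilde h}_t-Z^h_t|=\kappa|Z^{\tilde h}_t-Z^{\tilde h}_{\tilde t}|\le\kappa|\vartheta(t)-\vartheta(\tilde t)|.
\]
Hence $\{h\in\R^2:\phi^h\in\mathcal A\}$ is covered by countably many Lipschitz images of subsets of $\R$, and has zero area. By (P), $\p(\Phi\in\mathcal A)=0$.

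Now let $w^1,w^2$ range over the functions $e_j\mathbf 1_{[a,b]}$ with $a,b$ rational. By continuity, almost surely on $\{\tau<\infty\}$ no two of the vectors $L^j_tZ_t$, $t\le\tau$, are independent. One of these vectors is $L^1_0Z_0=y$. Therefore all of them lie in $\R y=\R\gamma'(0)$.

\emph{Step 2: general $h$.} Fix $j$ and a rational $t>0$, and put
\[
H(\phi)=(C^j\phi_tZ_t)\wedge(\phi_ty).
\]
By Step 1, $H(\Phi)=0$ a.s.\ on $\{t\le\tau<\infty\}$. For fixed $w$, the function $h\mapsto H(\phi^{hw})$ is real analytic, so it either vanishes identically or has countably many zeros. Apply (P) to the set of paths for which this function vanishes at $0$ but not identically. We find that, almost surely on $\{t\le\tau<\infty\}$,
\[
(L^j_tZ^{hw}_t)\wedge(\Psi^{hw}_ty)=0\quad\text{for all }h\in\R.
\]
Take $w=p\,e_1\mathbf 1_{[0,1/p]}$ and let the integer $p$ tend to infinity. By \eqref{ode}, $\Psi_t^{hw}\to e^{hC^1}$ and $Z_t^{hw}\to\gamma(h)+m_t$. Since $e^{hC^1}y=\gamma'(h)\ne0$, this proves \eqref{tan} for rational $t$. Continuity gives it for all $t\le\tau$.
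\end{proof}

\begin{theorem}\label{key}
Assume \eqref{ns}. Suppose that a deterministic plan brings $x\ne0$ to the origin with positive probability. Then there are $c\in\R^d\setminus\{0\}$, $k\ge1$, and invariant subspaces
\[
\{0\}=G_{k+1}\subsetneq G_k\subsetneq\dots\subsetneq G_1,\qquad x\in G_1,
\]
such that $(C^j-rc_jI)G_r\subset G_{r+1}$ for all $j$ and $r$. If $k=1$, then $G_1$ can be chosen inside $\im B$.
\end{theorem}

\begin{proof}
The conclusion is not random, so one suitable $\omega$ is enough. Fix an $\omega$ with $\tau<\infty$ at which \eqref{tan} holds, together with the following two almost sure properties.

(a) Along a fixed sequence of partitions, the Riemann sums of the matrix integrals $\int_0^tC^j\Phi\,dW^j$ converge to these integrals, locally uniformly in $t$.

(b) On every invariant subspace on which all $C^j$ are scalar, $\Phi_t$ is a positive multiple of $e^{At}$ for all $t$. (There are only finitely many maximal such subspaces.)

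\emph{Step 1: the curve $\gamma$ is polynomial in a suitable parameter.} By \eqref{tan}, there are analytic functions $f^j_t$ with
\begin{equation}\label{f}
L^j_t\big(\gamma(h)+m_t\big)=f^j_t(h)\gamma'(h),\qquad t\le\tau.
\end{equation}
Since $m_\tau=-x$, we have $f^j_\tau(0)=0$. Differentiation at $h=0$ gives $L^j_\tau y=c_jy$, where $c_j:=(f^j_\tau)'(0)$. Thus $C^j\Phi_\tau y=c_j\Phi_\tau y$ for all $j$, and by \eqref{ns} some $c_i$ is nonzero. Near $h=0$, introduce the analytic coordinate
\[
\zeta(h)=h\exp\int_0^h\Big(\frac{c_i}{f^i_\tau(s)}-\frac1s\Big)ds.
\]
It satisfies $\zeta'(0)=1$ and $f^i_\tau\zeta'=c_i\zeta$. Expand
\[
\gamma=\Pi(\zeta):=x+\sum_{r\ge1}\zeta^rq_r,\qquad q_1=y.
\]
For $t=\tau$ and $j=i$, equation \eqref{f} reads $L^i_\tau(\Pi-x)=c_i\zeta\,\Pi'$, that is,
\begin{equation}\label{eig}
L^i_\tau q_r=rc_iq_r,\qquad r\ge1.
\end{equation}
The nonzero $q_r$ are eigenvectors with distinct eigenvalues. They are therefore independent and finite in number. Let $k$ be the degree of the polynomial $\Pi$.

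\emph{Step 2: the action of the noise matrices.} For any $t\le\tau$ and any $j$, equation \eqref{f} takes the form
\[
L^j_t\big(\Pi(\zeta)+m_t\big)=g(\zeta)\,\Pi'(\zeta)
\]
near $\zeta=0$. Apply a linear functional equal to $1$ on $q_1$ and to $0$ on the other $q_r$. This shows that $g$ is a polynomial. Comparing degrees gives $g(\zeta)=a^j_t\zeta+b^j_t$. Comparing coefficients gives
\begin{equation}\label{coef}
L^j_tZ_t=b^j_tq_1,\qquad L^j_tq_r=ra^j_tq_r+(r+1)b^j_tq_{r+1}\quad(1\le r\le k).
\end{equation}
As $q_{k+1}=0$, the number $ka^j_t$ is an eigenvalue of $C^j$, and it depends continuously on $t$. So $a^j_t$ is constant. At $t=\tau$ we have $b^j_\tau=0$, and hence $a^j_t=c_j$. Moreover $b^1_0=1$, because $C^1x=q_1$. Thus $q_r=0$ would force $q_{r+1}=0$, and none of $q_1,\dots,q_k$ vanishes.

\emph{Step 3: the subspaces.} Let $G_r$ be the span of the vectors $\Phi_tq_s$ with $t\le\tau$ and $r\le s\le k$. By \eqref{coef}, $(C^j-rc_jI)G_r\subset G_{r+1}$. In particular $C^jG_r\subset G_r$. For $s\ge r$ and $t\le\tau$, the Riemann sums in (a), applied to $q_s$, lie in $G_r$, and so do their limits. The equation for $\Phi$ gives $\int_0^tA\Phi_\sigma q_s\,d\sigma\in G_r$, and so $A\Phi_tq_s\in G_r$. Hence $G_r$ is invariant.

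The matrix $\prod_{s=r+1}^k(C^i-sc_iI)$ annihilates $G_{r+1}$. By \eqref{eig}, it does not annihilate $\Phi_\tau q_r\in G_r$. The inclusions are therefore strict. Finally, $C^jx=b^j_0q_1\in G_1$ for all $j$, so $x\in G_1$ by \eqref{ns}.

\emph{Step 4: the case $k=1$.} Here $C^j=c_jI$ on $G_1$. By \eqref{coef}, $C^jX_t=b^j_t\Phi_tq_1\in G_1$ for $t\le\tau$. Hence $X_t\in G_1$ by \eqref{ns}, and $c_iZ_t=b^i_tq_1$. Thus $Z$ moves along the line $\R x$, from $x$ to $0$. On a set of times of positive measure, $\dot Z_t=\Phi_t^{-1}Bv(t)$ is then a nonzero multiple of $x$. By (b), $e^{At}x\in\im B$ at these times, and by analyticity at all times. Replace $G_1$ by the span of $\{e^{At}x:t\ge0\}$.
\end{proof}

\section{Synthesis of the revised control}

\subsection{Ansatz}

Let $F\subsetneq G\subset\im B$ be a scalar step of weight $c$ in $V$, and let $B^+$ be a right inverse of $B$ on $\im B$. For an initial state $z\in G$, we try the plan
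\begin{equation}\label{plan}
v(t)=-e^{t^2}B^+e^{At}z.
\end{equation}
The solution stays in $G$, and modulo $F$ its noise is scalar. With $M_t=\ang{c,W_t}-\frac12|c|^2t$, It\^o's formula gives
\begin{equation}\label{explicit}
X_t\equiv e^{M_t}\Big(1-\int_0^te^{s^2-M_s}\,ds\Big)e^{At}z\pmod F.
\end{equation}
Let $\theta$ be the first time at which the bracket vanishes, so that $X_\theta\in F$. The plan grows very fast, but the chance that it is still in use decays faster.

\begin{lemma}\label{step}
The time $\theta$ is a.s.\ finite, and
\[
\E\Big[|X_\theta|^2+\int_0^\theta(|X|^2+|v|^2)\,dt\Big]\le\kappa|z|^2.
\]
\end{lemma}

\begin{proof}
Let $t\ge1$. If $\max_{s\le t}\ang{c,W_s}\le(t-1)^2$, then the integrand in \eqref{explicit} is at least $1$ on $[t-1,t]$, and $\theta\le t$. Therefore
\begin{equation}\label{tail}
\p(\theta>t)\le\exp\Big(-\frac{(t-1)^4}{2|c|^2t}\Big),\qquad t>1,
\end{equation}
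where the right side is read as $0$ if $c=0$. If \eqref{plan} is followed for ever, the usual moment estimate for linear equations gives
\[
\E\sup_{s\le t}\big(|X_s|^4+|v(s)|^4\big)\le\kappa e^{\kappa t^2}|z|^4.
\]
Split the expectation over the events $\{p-1<\theta\le p\}$ and use the Cauchy--Schwarz inequality. The resulting bound is
\[
\kappa|z|^2\sum_{p\ge1}(1+p)\,e^{\kappa p^2}\,\p(\theta>p-1)^{1/2},
\]
and the series converges by \eqref{tail}.
\end{proof}

\subsection{The least number of revisions}

\begin{theorem}\label{main}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(i)] For every $x$, $\nu(x)\le\ell(x)$.
\item[(ii)] Under Assumption~\ref{A2}, $\nu(x)=0$ if and only if $x\in S$.
\item[(iii)] Under Assumptions \ref{A2} and \ref{A3}, $\nu(x)=\ell(x)$ for every $x$.
\item[(iv)] Under Assumption~\ref{A2} and $S+\im B^1=\R^n$, with resonance allowed, $\nu(x)$ is finite if and only if $\ell(x)$ is finite.
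\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, it suffices to consider \eqref{red}.

For (i), take a chain \eqref{chain}. Follow \eqref{plan} for the step $F_{N-1}\subset F_N$ until the time $\theta$. Then revise, and repeat from the current state with the next lower step and the shifted Brownian motion. At the $N$th revision the state is $0\in V$, and the last plan is zero. Lemma~\ref{step} and the strong Markov property show that the total cost is at most $\kappa|x|^2$.

Part (ii) is Lemma~\ref{zero}.

For the lower bounds, let $0\in\Sigma_0\subset\Sigma_1\subset\cdots$ be Borel subsets of $V$ with the following property.
\begin{quote}
$(*)$ If $p\ge1$ and $z\notin\Sigma_p$, then under every deterministic plan the solution from $z$ almost surely never meets $\Sigma_{p-1}$.
\end{quote}
Consider a control with at most $N$ revisions and finite cost. We claim that $X_{\tau_i}\in\Sigma_{N-i}$ a.s.\ on $\{\tau_i<\infty\}$, and argue by downward induction on $i$. Let
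\[
\Omega_i=\{\tau_i<\infty,\ X_{\tau_i}\notin\Sigma_{N-i}\}\in\cF_{\tau_i}.
\]
Let $Y$ be the solution that follows $v^i$ for ever after $\tau_i$. Given $\cF_{\tau_i}$, it has a fixed initial state and a fixed plan. If $i<N$, then on $\Omega_i$ it a.s.\ never meets $\Sigma_{N-i-1}$, by $(*)$. The induction hypothesis then forces $\tau_{i+1}=\infty$ a.s.\ on $\Omega_i$. For $i=N$ this holds by definition. So $X=Y$ after $\tau_i$ on $\Omega_i$, and Lemma~\ref{zero} makes the conditional cost infinite there. Hence $\p(\Omega_i)=0$. Taking $i=0$, we conclude that $\nu(x)\le N$ implies $x\in\Sigma_N$.

For (iii), take $\Sigma_p=\{\ell\le p\}$. Given an invariant $F\subset\im B$ and $c\in\R^d$, let $F^c$ be the sum of all invariant $G\subset\im B$ such that $(C^j-c_jI)G\subset F$ for every $j$. Then $F^c$ contains $F$ and increases with $F$. It differs from $F$ only if each $c_j$ is an eigenvalue of $C^j$. So $\Sigma_p$ is the union of the finitely many invariant subspaces obtained from $\{0\}$ by $p$ such operations.

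Suppose that a deterministic plan leads from $z\notin\Sigma_p$ to $\Sigma_{p-1}$ with positive probability. Then it does so for one of the subspaces $F$ composing $\Sigma_{p-1}$. Apply Theorem~\ref{key} in $V/F$. If $k\ge2$, the preimages of $G_2\subset G_1$ and $G_3\subset G_2$ are scalar steps of weights $c$ and $2c$, which Assumption~\ref{A3} excludes. If $k=1$, then $z\in F^c\subset\Sigma_p$, a contradiction. Thus $(*)$ holds, and $\ell(x)\le\nu(x)$.

For (iv), extend a chain of scalar steps from $\{0\}$ as far as possible, and let $F_*$ be its last member. Since $\im B=V$, $\ell$ is finite on $F_*$. No scalar step starts at $F_*$, so Theorem~\ref{key} in $V/F_*$ shows that $(*)$ holds with $\Sigma_p=F_*$ for all $p$. Hence $\nu(x)<\infty$ implies $x\in F_*$. The converse is (i).
\end{proof}

The operations $F\mapsto F^c$ compute $\ell(x)$ by linear algebra.

It is essential that the revision times be random. Under Assumptions \ref{A1} and \ref{A2}, suppose that they are deterministic and finite, and that the cost is finite. Lemma~\ref{zero} gives $X_{\tau_N}=0$. Extend the preceding plan by zero after $\tau_N$ and apply the lemma again to get $X_{\tau_{N-1}}=0$. Continuing in this way, we find that the initial state lies in $S$.

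\section{Particular cases}

Throughout this section $B^2=0$ and $D^{1j}=D^{2j}=0$. This is the setting of \cite[Section 4.2]{HT} with state-dependent noise, and Assumption~\ref{A1} holds. When $B^1=I$, the unrestricted feedback $u^1=-\lambda X$ has finite cost for large $\lambda$. Any obstruction then comes from the bound on the number of revisions.

\subsection{Scalar systems}

Let $dX=(aX+bu^1)\,dt+cX\,dW$ with $bc\ne0$ and $2a+c^2\ge0$. Then $S=\{0\}$, and no deterministic plan has finite cost from $x\ne0$. Theorem~\ref{main} gives $\nu(x)=1$, however large $a$ and $c$ are. The only revision is to switch the control off.

\subsection{The minimal polynomial of the noise}

Let $d=1$, $B^1=I$ and $A=aI$ with $a\ge0$. Suppose that $C=C^1$ is invertible and has no pair of real eigenvalues $\lambda,2\lambda$. Since $\E\Phi_t=e^{at}I$, we have $S=\{0\}$. A chain \eqref{chain} with weights $\lambda_1,\dots,\lambda_N$ gives $\prod_r(C-\lambda_rI)x=0$. Conversely, such an identity gives a chain through $F_i=\ker\prod_{r\le i}(C-\lambda_rI)$, after repetitions are discarded.

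Let $\mu_x$ be the monic polynomial of least degree with $\mu_x(C)x=0$. We obtain
\[
\nu(x)=\begin{cases}\deg\mu_x&\text{if all roots of $\mu_x$ are real,}\\ \infty&\text{otherwise.}\end{cases}
\]
For $C=\operatorname{diag}(1,3,\dots,2n-1)$, $\nu(x)$ is the number of nonzero coordinates of $x$. So the bound of $n$ revisions is attained in every dimension.

\subsection{Generic systems in dimension at least two}

Let $n\ge2$. Suppose that $C^1$ is invertible and that $A,C^1,\dots,C^d$ generate the algebra of all $n\times n$ matrices. These conditions hold on an open dense set of coefficients. The only invariant subspaces are $\{0\}$ and $\R^n$, and the $C^j$ are not all scalar, so there is no scalar step.

By Theorem~\ref{main}(iv), either the uncontrolled system is mean-square stable, or $\nu(x)=\infty$ for every $x\ne0$. This holds for $B^1=I$, and hence for every $B^1$. For these systems, no bounded number of revisions permits any weakening of \cite[Assumption 6.1]{HT}.

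\section{Two singular cases}

In both examples $n=2$, $d=1$, $X=(\xi,\eta)$, and no control enters the noise.

\subsection{Resonant noise}

For $a>0$, consider
\[
d\xi=(a\xi+u^1)\,dt+\xi\,dW,\qquad d\eta=\xi\,dt+\beta\eta\,dW.
\]
The drift matrix has eigenvalues $a$ and $0$, so $S=\{0\}$. The line $\im B^1$ is not invariant, so $\ell(x)=\infty$ for $x\ne0$.

\begin{theorem}
If $\beta\notin\{0,\frac12,2\}$, then $\nu(x)=\infty$ for every $x\ne0$. If $\beta=2$ and $a$ is large enough, then $\nu(x)=1$ whenever $\xi_0\eta_0<0$. Thus Assumption~\ref{A3} cannot be omitted from Theorem~\ref{main}(iii).
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{main}(iii). For $\beta=2$, use the plan $v(t)=v_0e^{(2a+1)t}$ with $v_0=\xi_0^2/(2\eta_0)$. The process $\Delta=2v\eta-\xi^2$ satisfies
\[
d\Delta=(2a+1)\Delta\,dt+2\Delta\,dW,\qquad\Delta_0=0.
\]
Hence $\Delta\equiv0$. The state stays on a moving parabola, and both coordinates vanish at the first zero $\theta$ of
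\[
\xi_t=e^{(a-1/2)t+W_t}\Big(\xi_0+v_0\int_0^te^{(a+3/2)s-W_s}\,ds\Big).
\]
We switch the control off at $\theta$. The numbers $\xi_0$ and $v_0$ have opposite signs, so $\theta>t\ge1$ implies $\max_{s\le t}W_s>a(t-1)-\log|\xi_0/v_0|$. Therefore $\p(\theta>t)\le\kappa e^{-a^2t/2}$.

If the plan is followed for ever, It\^o's formula gives $\E(|X_t|^4+v(t)^4)\le\kappa e^{\kappa_0(a+1)t}$ with an absolute constant $\kappa_0$. By the Cauchy--Schwarz inequality, the cost is finite when $a^2/2>\kappa_0(a+1)$. Finally, $\nu(x)\ne0$ by Theorem~\ref{main}(ii).
\end{proof}

\subsection{A random controller acting outside the stable subspace}

Consider
\begin{equation}\label{rot}
d\xi=u^1dt-\eta\,dW,\qquad d\eta=u^2dt+\xi\,dW.
\end{equation}
If $u^1$ is deterministic, then $\operatorname{Var}\xi_t=\E\int_0^t\eta^2ds$. A finite cost forces $\eta\equiv0$, and then $\xi\equiv0$. So $\nu(x)\ge1$ for $x\ne0$, and $S=\{0\}$ for every $K$. The noise matrix is invertible and has no real eigenvalue. Thus Assumptions \ref{A2} and \ref{A3} hold and $\ell(x)=\infty$, while Assumption~\ref{A1} fails.

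By Section 4.2, a deterministic controller holding both inputs would not succeed with any bounded number of revisions. The two controllers together need only one.

\begin{theorem}
For the system \eqref{rot} and $x=(1,0)$, we have $\nu(x)=1$.
\end{theorem}

\begin{proof}
Let $\rho_0=0$ and
\[
d\rho=-\frac{21\rho}{1-\rho^2}\,dt+(1+\rho^2)\,dW.
\]
The drift of $(1-\rho^2)^{-4}$ is at most $(16-24\rho^2)(1-\rho^2)^{-6}$, which is bounded above on $(-1,1)$. So $\rho$ never leaves $(-1,1)$, and $\E(1-\rho_t^2)^{-4}\le1+\kappa t$.

Put $u^1_t=-e^{t^2}$, solve $d\xi=u^1dt-\rho\xi\,dW$ with $\xi_0=1$, and set
\[
\eta=\rho\xi,\qquad u^2=\rho u^1-\xi\Big(\frac{21\rho}{1-\rho^2}+\rho+\rho^3\Big).
\]
By It\^o's formula, $(\xi,\eta)$ solves \eqref{rot}. Also $\xi_t=e^{M_t}\big(1-\int_0^te^{s^2-M_s}ds\big)$, where $M=-\int\rho\,dW-\frac12\int\rho^2dt$. At the first zero $\theta$ of $\xi$, the whole state vanishes, and we switch both controls off.

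Since $|\rho|\le1$, the exponential martingale inequality gives \eqref{tail} with $|c|=1$. Without the switch, $\E\xi_t^8\le\kappa e^{\kappa t^2}$. By H\"older's inequality with exponents $2,4,4$,
\[
\E\big[(|X_t|^2+|u^1_t|^2+|u^2_t|^2)\mathbf 1_{\{\theta>t\}}\big]\le\kappa e^{\kappa t^2}\,\p(\theta>t)^{1/4}.
\]
The right side is integrable over $[0,\infty)$.
\end{proof}

\section{The case of control-dependent noise}

We now return to \eqref{sys} and make none of the Assumptions \ref{A1}--\ref{A3}. For $u=(u^1,u^2)$, write
\[
\sigma^j(z,u)=C^jz+D^{1j}u^1+D^{2j}u^2,\qquad\Gamma(z,u)=\sum_j\sigma^j(z,u)\sigma^j(z,u)^\top.
\]

\begin{theorem}\label{elliptic}
Suppose that, for every $(z,u)\ne0$, the matrix $\Gamma(z,u)$ is invertible and $\operatorname{tr}\Gamma(z,u)>2\lambda_{\max}(\Gamma(z,u))$. Then either the random controller alone achieves a finite cost from every initial state, or $\nu(x)=\infty$ for every $x\ne0$.
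\end{theorem}

The hypothesis is open in the coefficients. It holds for $n\ge3$ when all entries of $A$, $B^1$ and $B^2$ are perturbed by independent white noises of the same positive intensity, since $\Gamma$ is then a positive multiple of $(|z|^2+|u|^2)I$.

\begin{proof}
Let $S_0$ be the subspace of states from which a finite cost is possible with $u^1=0$, and suppose $S_0\ne\R^n$.

First let $u^1$ be deterministic and $J$ finite. Condition on $\cF_t$ and subtract two continuations, as in Lemma~\ref{zero}. This shows that almost all values of $X_t$ are congruent modulo $S_0$. So $X$ is deterministic modulo $S_0$, and $\sigma^j(X,u)\in S_0$ almost everywhere for all $j$. Then $\Gamma(X,u)$ is singular, so $(X,u)=0$ almost everywhere, and $x=0$.

Next let $u^1$ have at most $N$ revisions, with $J$ finite. Take the largest $i$ with $\p(\tau_i<\infty)>0$. Given $\cF_{\tau_i}$, the remaining plan is deterministic. Hence $X_{\tau_i}=0$ a.s.\ on $\{\tau_i<\infty\}$.

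It remains to show that no control reaches the origin from $x\ne0$ with positive probability. By homogeneity and compactness, $\operatorname{tr}\Gamma-2\lambda_{\max}(\Gamma)\ge2\varepsilon(|z|^2+|u|^2)$ for some $\varepsilon>0$. While $X\ne0$, the drift of $\log|X|$ is therefore at least
\[
-\kappa-\kappa\frac{|u|}{|X|}+\varepsilon\frac{|u|^2}{|X|^2}\ \ge\ -\kappa_1
\]
for a constant $\kappa_1$. Take $r<\min(1,|x|)$ and $R>\max(1,|x|)$. Let $\pi$ be the probability that $|X|$ reaches $r$ before it reaches $R$ and before time $t$. Optional stopping gives
\[
\log|x|-\kappa_1t\le\pi\log r+\log R.
\]
Let $r\to0$, and then $R,t\to\infty$. The origin is reached with probability zero, which completes the proof.
\end{proof}

For systems covered by neither Theorem~\ref{main} nor Theorem~\ref{elliptic}, we do not determine $\nu$ in general. Section 5 shows that it need not equal $\ell$.

\end{document}
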